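\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\lexp}{\mathrm{L_{exp}}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\dint}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Adding Up in the Tails:\\ Classifying Additive Risk Measures via the Fundamental Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

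\begin{document}
\maketitle

\begin{abstract}
A risk measure is \emph{additive} if it assesses a sum of independent losses by the sum of the assessments. For bounded losses, the monotone additive risk measures are known to be the mixtures of entropic risk measures. For unbounded losses, a classification has been available on only a few domains, and the sub-Gaussian random variables are not among them. We give a classification on every rearrangement invariant space. Besides entropic mixtures, exactly two kinds of terms occur: dilation invariant generalized limits of the entropic risk of the \emph{capped} loss, and shift invariant generalized limits of the survival function. We then decide, for every Lorentz, Orlicz and Marcinkiewicz space, which kinds are present. The answer is an explicit condition on the \emph{fundamental function}. For instance, the entropic representation survives for Poisson tails but fails for Gaussian tails, where we identify all the missing terms. Also, the expectation is the only normalized additive risk measure on the subexponential space and on $\cL^2$, but not on every Orlicz space in between.
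\end{abstract}

\section{Introduction}
Appendix~\ref{app:plain} describes the results in non-technical terms.

The expectation has two properties which make it a convenient summary of a loss distribution. It is monotone, so a stochastically larger loss is never assessed more favourably. It is also additive over independent losses, so unrelated problems can be assessed one at a time. A risk averse decision maker can keep both properties by using an \emph{entropic risk measure}
\[
K_a(X)\coloneqq\frac1a\log\E\big[e^{aX}\big].
\]
Here $K_0$, $K_\infty$ and $K_{-\infty}$ are understood as the expectation, the essential supremum and the essential infimum. \citet{mu2024} proved that for bounded losses every functional with the two properties is a mixture of the $K_a$.

Most models of a loss are unbounded, and then the answer depends on which tails are allowed. Enlarging the domain removes some functionals, because they become infinite. It can also create new ones, which vanish on every bounded loss. Our goal is to determine all of them, for every class of tails.

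We follow the approach to tail sensitivity of \citet{frohlich2023}. They describe a class of tails by a single reference distribution, the \emph{envelope function}, which is the reciprocal of the fundamental function. To it they attach a Lorentz, an Orlicz and a Marcinkiewicz space, and they observe that it matters whether the reference distribution belongs to the space. Their purpose is to construct coherent risk measures, and additivity plays no role in their work. We show that the envelope function also determines which additive risk measures each of the three spaces carries. Writing $w(r)$ for the loss that the reference distribution reaches with probability $e^{-r}$, we find roughly the following:
\begin{itemize}
\item Entropic terms other than the expectation are present if $w$ is sublinear.
\item \emph{Logarithmic} terms, which ignore constant factors in tail probabilities, are present if $w$ looks sublinear when rescaled along some sequence of levels.
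\item \emph{Linear} terms, which are proportional to tail probabilities, are present if, along some sequence of levels, bounded shifts of $r$ change $w$ by arbitrarily large factors.
\end{itemize}
The Lorentz space admits only the first kind, the Orlicz space the first two, and the Marcinkiewicz space all three.

\subsection{Related Work}
Additivity for independent risks is a classical requirement on insurance premiums \citep{gerber1974}. \citet{goovaerts2004} derived entropic mixtures from a stronger monotonicity axiom, which demands $R(X)\le R(Y)$ whenever $K_a(X)\le K_a(Y)$ for all $a$. \citet{mu2024} showed that ordinary monotonicity suffices on $\cL^\infty$, and also on the space of all random variables with an everywhere finite moment generating function. On $\bigcap_{p<\infty}\cL^p$ only multiples of the expectation remain \citep{pomatto2020}.

Closest to our work is that of \citet{fritz2026}. They prove that only multiples of the expectation exist on $\cL^p$, $1\le p<\infty$, and on the space $\lexp$ of random variables with some finite exponential moment. On $\cL^p$ with $p<1$ and on the space of all random variables, they prove that only the zero functional exists. They also show that, for suitable weights $a_n$, the limit of $a_nP(X>n)$ is monotone and additive on the semigroup of distributions for which it exists. This is the prototype of our linear terms. To our knowledge, these results do not cover the sub-Gaussian space, general Orlicz spaces or the weak $\cL^p$ spaces, and no criterion for the validity of the entropic representation has been published. \citet{whitmeyer2026} treats a parallel question on $\cL^p$ for the convex order.

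Functionals that are additive for \emph{all} pairs of random variables form a much smaller class. Singular ones are built from generalized limits in the theory of traces \citep{dixmier1966,dodds1998}, and we borrow this manner of construction. On Orlicz spaces, however, law invariant bounded linear functionals are multiples of the expectation \citep{chen2021}, so that theory does not detect the functionals we find there. Envelope functions are treated by \citet{haroske2006}, and rearrangement invariant spaces by \citet{bennett1988}.

\subsection{Contributions}
We represent all additive risk measures on an arbitrary rearrangement invariant space, without assuming convexity, continuity or even the existence of a norm (Theorem~\ref{thm:main}). The main step is to identify the logarithmic terms. It rests on an exchange inequality (Proposition~\ref{prop:exchange}) and on the Kullback-Leibler divergence risk measure. For light tails the representation simplifies, and we make it explicit for sub-Gaussian losses (Corollary~\ref{cor:gauss}). Finally, for every fundamental function we give necessary and sufficient conditions for each kind of term to occur on the Lorentz, Orlicz and Marcinkiewicz space (Theorem~\ref{thm:criterion}). This settles on which of these spaces the representation of \citet{mu2024} holds, and on which of them the expectation is unique (Corollary~\ref{cor:unique}).

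\subsection{Use in Machine Learning}
The tilted objective of \citet{li2021} is $K_a$ applied to the empirical loss distribution. Since $K_a$ is additive, minimizing it over a sum of independent tasks decomposes into one problem per task. Our results list all monotone objectives which are additive in this way under a given tail assumption. They also say when such an objective is determined by its values on bounded losses, which include all empirical distributions. Under a sub-Gaussian assumption it is not.

\subsection{Notation and Assumptions}
Random variables live on $[0,1]$ with the Lebesgue measure $P$, and positive values are losses. We write $X^\pm\coloneqq\max(0,\pm X)$, $X\wedge t\coloneqq\min(X,t)$, and $\chi_A$ for an indicator. The survival function is $h_X(x)\coloneqq P(X>x)$, and $X\preceq Y$ means $h_X\le h_Y$. ``Eventually'' means ``for all sufficiently large arguments''. Increasing and decreasing are meant in the weak sense.

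The following operations are defined in distribution. By $X\oplus Y$ we denote an independent sum, and by $X^{\oplus n}$ the sum of $n$ independent copies. We write $(X\mid A)$ for $X$ conditioned on $A$. The \emph{thinning} $p\circ X$ is $BX$ for an independent Bernoulli variable $B$ with mean $p$.

For $X\ge0$, let $X^*(u)\coloneqq\inf\{x\ge0:h_X(x)\le u\}$ be the decreasing rearrangement and put $w_X(r)\coloneqq X^*(e^{-r})$ for $r\ge0$. Throughout, $\xi$ is a standard exponential random variable. Then $w_X(\xi)$ is distributed as $X$, and
\begin{equation}\label{eq:quantile}
P(X>w_X(r))\le e^{-r}\le P(X\ge w_X(r)).
\end{equation}

A \emph{tail class} $\cX$ is a vector space of random variables which contains the constants and in which $|Y|\preceq|X|$ and $X\in\cX$ imply $Y\in\cX$. Every rearrangement invariant Banach function space is a tail class. We write $\cX_+$ for the nonnegative elements. If $Y\ge0$, $X\in\cX_+$ and $h_Y\le sh_X$ eventually, then $Y\in\cX$. Indeed, for $n>s$ we have $h_{X^{\oplus n}}\ge1-(1-h_X)^n\ge sh_X$ eventually, so $Y\preceq X^{\oplus n}+c$ for a constant $c$.

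\section{Entropic Mixtures and Tail Functionals}
We first set aside the part of a risk measure which can be seen on bounded losses. Fix a tail class $\cX$.

\begin{definition}
An additive risk measure is a functional $R:\cX\to\R$ such that for all $X,Y\in\cX$:
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} $X\preceq Y\implies R(X)\le R(Y)$ \quad (monotonicity)
\item\label{A2} $R(X\oplus Y)=R(X)+R(Y)$ \quad (additivity)
\end{enumerate}
A tail functional is a functional $S:\cX_+\to[0,\infty)$ which satisfies \ref{A1} and \ref{A2} on $\cX_+$ and has $S(1)=0$.
\end{definition}

Additive risk measures are also called \emph{monotone additive statistics}. The axioms imply $R(c)=cR(1)$ for constants, and we call $R$ normalized if $R(1)=1$. If $R(1)=0$, then $R$ vanishes on $\cL^\infty$. The following result, originally stated for normalized $R$, therefore holds as we give it.

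\begin{theorem}[{\citealp[Theorem 1]{mu2024}}]\label{thm:mu}
For every additive risk measure $R$ on $\cL^\infty$ there is a unique finite Borel measure $\nu$ on $[-\infty,\infty]$ with $R(X)=\int K_a(X)\dint\nu(a)$ for all $X\in\cL^\infty$.
\end{theorem}

We call a finite Borel measure $\nu$ \emph{admissible} if $K_a(X)$ and $K_a(-X)$ are $\nu$-integrable in $a$ for all $X\in\cX_+$. Since $K_a(-|X|)\le K_a(X)\le K_a(|X|)$, the \emph{entropic mixture} $R_\nu(X)\coloneqq\int K_a(X)\dint\nu(a)$ is then an additive risk measure on $\cX$.

The next statement substitutes for the continuity that we have not assumed.

\begin{proposition}\label{prop:tail}
Let $R$ satisfy \ref{A1} and \ref{A2} on $\cX_+$, and put $\sigma(X)\coloneqq\lim_{N\to\infty}R(X\chi_{\{X>N\}})$ for $X\in\cX$. If $c\ge0$, $s\ge1$ and $h_X(x+c)\le sh_Y(x)$ eventually, then $\sigma(X)\le s\sigma(Y)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

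For a tail functional $S$ we have $\sigma(X)=S(X^+)$, because $X\chi_{\{X>N\}}\le X^+\le X\chi_{\{X>N\}}+N$. So the proposition applies to $S$ itself.

\begin{proposition}\label{prop:split}
The additive risk measures on $\cX$ are the functionals $R(X)=R_\nu(X)+S_+(X^+)-S_-(X^-)$ with an admissible $\nu$ and tail functionals $S_\pm$. These three objects are determined by $R$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

This is only a reduction, since a tail functional is defined by the same axioms that we set out to understand. It remains to find out what tail functionals look like and when they exist.

\section{Linear and Logarithmic Tail Functionals}
How does a tail functional react when a loss is made less likely? Two extreme reactions turn out to account for all others.

\begin{definition}
A tail functional $S$ is linear if $S(p\circ X)=pS(X)$, and logarithmic if $S(p\circ X)=S(X)$, for all $p\in(0,1]$ and $X\in\cX_+$.
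\end{definition}

Thus ``linear'' refers to probabilities, not to the values of the loss. We represent both kinds by means of one extension lemma. The \emph{ideal generated} by a family of nonnegative functions is the space of all real functions whose absolute value is bounded by a finite sum of members of the family, with repetitions allowed.

\begin{lemma}\label{lem:extension}
Let $\cJ$ be the ideal generated by nonnegative functions $(e_X)_{X\in\cX_+}$ on some set. Let $D:\cJ\to\cJ$ be positive and linear with $De_X\le e_X$ for all $X$, and let $\cJ_0\subseteq\cJ$ be a subspace with $D\cJ_0\subseteq\cJ_0$. Suppose that $S:\cX_+\to[0,\infty)$ satisfies, for all finite families, all $k\ge0$ and all $f_0\in\cJ_0$,
\begin{equation}\label{eq:consistent}
D^k\sum_ie_{X_i}\le\sum_je_{Z_j}+f_0\implies\sum_iS(X_i)\le\sum_jS(Z_j).
\end{equation}
Then $S(X)=\ell(e_X)$ for a positive linear functional $\ell$ on $\cJ$ which vanishes on $\cJ_0$ and satisfies $\ell(Df)=\ell(f)$ for all $f\in\cJ$.
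\end{lemma}
\begin{proof}See Appendix~\ref{app:extension}.\end{proof}

\subsection{Linear Tail Functionals}
\begin{definition}
Let $\cH$ be the ideal of functions on $[0,\infty)$ generated by the $h_X$, $X\in\cX_+$. A shift invariant weight is a positive linear functional $\tau$ on $\cH$ with $\tau(f(\cdot+1))=\tau(f)$ for all $f\in\cH$.
\end{definition}
Such a weight vanishes on functions which are eventually zero. It therefore respects inequalities which hold eventually.

\begin{proposition}\label{prop:linear}
For $S:\cX_+\to[0,\infty)$ the following are equivalent:
\begin{enumerate}[label=\textbf{L\arabic*.},ref=L\arabic*]
\item\label{L1} $S$ is a linear tail functional.
\item\label{L2} $S$ is a tail functional with $\lim_{p\downarrow0}S(p\circ X)=0$ for all $X\in\cX_+$.
\item\label{L3} $S(X)=\tau(h_X)$ for a shift invariant weight $\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

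\begin{proposition}\label{prop:two}
Every tail functional is, in exactly one way, the sum of a linear and a logarithmic one.
\end{proposition}
\begin{proof}
The logarithmic summand of $S$ can only be $S_0(X)\coloneqq\lim_{p\downarrow0}S(p\circ X)$. This functional is monotone and invariant under thinning. It is additive because, for $p\le1/2$,
\[
p^2\circ(X\oplus Y)\preceq(p\circ X)\oplus(p\circ Y)\preceq(2p)\circ(X\oplus Y).
\]
Hence $S_1\coloneqq S-S_0$ is nonnegative and additive, and $S_1(p\circ X)\to0$ as $p\downarrow0$. To see that it is monotone, let $X\preceq Y$. Then $X\oplus(p\circ Y)\preceq Y\oplus(p\circ X)$: both sides are distributed as $X\oplus Y$ with probability $p$, and otherwise as $X$ and $Y$, respectively. Applying $S$ and letting $p\downarrow0$ gives $S_1(X)\le S_1(Y)$. So $S_1$ satisfies \ref{L2}.
\end{proof}

\subsection{An Exchange Inequality}
A logarithmic tail functional allows union bounds over any fixed number of events at no cost. This has strong consequences.

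\begin{proposition}\label{prop:convex}
Let $S$ be logarithmic. If $X,Y\in\cX_+$ and $h_X(x+c)\le sh_Y(x)$ eventually, for some $c\ge0$ and $s\ge1$, then $S(X)\le S(Y)$. Moreover, $S$ is convex. In particular, $\lambda\mapsto S(\lambda X)$ is continuous on $(0,\infty)$.
\end{proposition}
\begin{proof}
For the first claim, apply Proposition~\ref{prop:tail} to $(1/s)\circ X$ and $Y$. For the second, let $(X',Y')$ be an independent copy of an arbitrary pair $(X,Y)$ in $\cX_+$. Then
\[
\frac{X+Y}2+\frac{X'+Y'}2\le\max(X+Y',X'+Y),
\]
and the right side has a survival function of at most $2h_{X\oplus Y}$. Thus $2S(\frac{X+Y}2)\le S(X)+S(Y)$. On the segment from $X$ to $Y$, the functional is bounded by $S(X+Y)$, so midpoint convexity implies convexity.
\end{proof}

We think of $r$ as the price, in log-probability, of a loss of size $w_X(r)$. Then $m$ independent losses of that size cost $mr$. If a single loss $Z$ always delivers their total at that price, we expect $Z$ to be at least as risky as $m$ copies of $X$. The difficulty is that the copies in a sum can be at very different price levels. We deal with this by sorting them and charging each block to its predecessor, as in the linear grouping technique for bin packing \citep{fernandez1981}.

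\begin{proposition}[Exchange inequality]\label{prop:exchange}
Let $S$ be logarithmic, let $X,Z_1,\dots,Z_q\in\cX_+$, and let $m_1,\dots,m_q$ be positive integers. Suppose that for every $r\ge r_0$ there is an index $j$ with
\begin{equation}\label{eq:exchange}
P\big(Z_j\ge m_jw_X(r)\big)\ge e^{-m_jr}.
\end{equation}
Then $S(X)\le\sum_jS(Z_j)/m_j$.
\end{proposition}
\begin{proof}
Put $k\coloneqq1+\sum_jm_j$ and let $n>k$. Write $n$ independent copies of $X$ as $X_i=w_X(\xi_i)$, with independent standard exponential \emph{levels} $\xi_i$. Let $T$ be the sum of the $X_i$ without the $k$ largest, and let $\Xi$ be the sum of the levels without the largest. Put
\[
Z\coloneqq\bigoplus_jZ_j^{\oplus\lfloor n/m_j\rfloor},\qquad c\coloneqq nw_X(r_0).
\]

Fix a realization of the levels. Discard the largest level and all levels below $r_0$. To each remaining level assign a type $j$ for which \eqref{eq:exchange} holds. Sort the levels of type $j$ in decreasing order and cut them into consecutive blocks of length $m_j$, of which the last may be shorter. Discard the first block of each type. For a remaining block $b$, let $j(b)$ be its type and $\rho_b$ its largest level. The block preceding $b$ is full and all of its levels are at least $\rho_b$. Also, apart from levels below $r_0$, we have discarded at most $k$ levels. Therefore
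\[
\sum_bm_{j(b)}\rho_b\le\Xi,\qquad T\le c+\sum_bm_{j(b)}w_X(\rho_b).
\]
At most $\lfloor n/m_j\rfloor$ blocks of type $j$ remain, so each block can be given its own summand of $Z$. If $T>x+c$, then multiplying the bounds \eqref{eq:exchange} over the blocks gives $h_Z(x)\ge e^{-\Xi}$.

We have shown that $\chi_{\{T>x+c\}}\le e^\Xi h_Z(x)$ for every realization. Since $\Xi\le(1-1/n)\sum_i\xi_i$, we have $\E[e^\Xi]\le n^n$. Hence $h_T(x+c)\le n^nh_Z(x)$.

Now let $\delta>0$ and $\lambda\coloneqq k(1+1/\delta)$. Then
\[
\sum_iX_i\le T+k\max_iX_i\le\max\Big((1+\delta)T,\ \lambda\max_iX_i\Big).
\]
Thus $h_{X^{\oplus n}}(x+(1+\delta)c)\le(n^n+n)\,h_{(1+\delta)Z\oplus\lambda X}(x)$, and Proposition~\ref{prop:convex} yields
\[
nS(X)\le\sum_j\frac n{m_j}S((1+\delta)Z_j)+S(\lambda X).
\]
The number $\lambda$ does not depend on $n$. Divide by $n$, let $n\to\infty$, and then let $\delta\downarrow0$.
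\end{proof}

\subsection{The Capped Entropic Risk}
On a general tail class $K_a(X)$ may be infinite, so we cap the loss. For $X\in\cX_+$ and $a,t>0$, put
\[
g_X(a,t)\coloneqq K_a(X\wedge t).
\]
This quantity is additive up to a dilation of the cap. If $X=X_1\oplus\dots\oplus X_n$ with nonnegative summands, then $X\wedge t\le\sum_i(X_i\wedge t)\le X\wedge nt$ gives
\begin{equation}\label{eq:cap}
g_X(a,t)\le\sum_ig_{X_i}(a,t)\le g_X(a,nt).
\end{equation}

We need the dual form of the Kullback-Leibler divergence risk measure \citep{ahmadi2012}; see also \citet[Section 3]{frohlich2023}. For a bounded $V$ with distribution $P_V$ and for $\rho>0$,
\begin{equation}\label{eq:evar}
\sup\Big\{\int v\dint Q(v):\KL(Q,P_V)\le\rho\Big\}=\inf_{a>0}\Big(K_a(V)+\frac\rho a\Big).
\end{equation}

\begin{proposition}\label{prop:compare}
Let $S$ be logarithmic and let $(X_i)$, $(Z_j)$ be finite families in $\cX_+$. If for some $L\ge1$ and $C\ge0$
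\[
\sum_ig_{X_i}(a,t)\le\sum_jg_{Z_j}(a,Lt)+C(1+1/a)\quad\forall a,t>0,
\]
then $\sum_iS(X_i)\le\sum_jS(Z_j)$.
\end{proposition}
\begin{proof}
By \eqref{eq:cap} we may enlarge $L$ and replace the two families by their independent sums $X$ and $Z$. We may assume that $X$ is unbounded, since otherwise $S(X)=0$. We verify \eqref{eq:exchange} by the change of measure familiar from Cram\'er's theorem \citep{dembo1998}. The cap makes the number of copies independent of $r$.

Fix $\delta\in(0,1/4)$ and an integer $m\ge L^2/\delta^3$. Let $r$ be large, $t\coloneqq w_X(r)$ and $V\coloneqq Z\wedge Lt$. Note that $t\to\infty$ as $r\to\infty$. By \eqref{eq:quantile} we have $g_X(a,t)\ge t-r/a$, so
\[
K_a(V)+\frac{r+C}a\ge t-C\quad\forall a>0.
\]
By \eqref{eq:evar} there is a distribution $Q_0$ with $\KL(Q_0,P_V)\le r+C$ and mean at least $t-C-1$. Let $Q\coloneqq(1-2\delta)Q_0+2\delta P_V$. Then $\KL(Q,P_V)\le(1-2\delta)(r+C)$ by convexity, and for large $r$ the mean of $Q$ is at least $(1-3\delta)t$.

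Let $A\coloneqq\{v\in\R^m:\sum_iv_i\ge(1-4\delta)mt\}$. Since $Q$ is supported on $[0,Lt]$, Chebyshev's inequality gives $Q^{\otimes m}(A)\ge1-\delta$. By the data processing inequality, for large $r$,
\[
(1-\delta)\log\frac1{P_V^{\otimes m}(A)}\le m\KL(Q,P_V)+\log2\le(1-\delta)mr.
\]
Hence $Z'\coloneqq(Z/(1-4\delta))^{\oplus m}$ satisfies $P(Z'\ge mw_X(r))\ge e^{-mr}$ for all large $r$. Proposition~\ref{prop:exchange} gives $S(X)\le S(Z/(1-4\delta))$. Let $\delta\downarrow0$ and use Proposition~\ref{prop:convex}.
\end{proof}

\begin{definition}
Let $\cG$ be the ideal of functions on $(0,\infty)^2$ generated by the $g_X$, $X\in\cX_+$. Let $\cG_0$ consist of the $f\in\cG$ with $|f(a,t)|\le C(1+1/a)$ for some $C$. A dilation invariant weight is a positive linear functional $\omega$ on $\cG$ which vanishes on $\cG_0$ and takes the same value on $f$ and on $(a,t)\mapsto f(a,t/2)$, for all $f\in\cG$.
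\end{definition}

\begin{proposition}\label{prop:log}
The logarithmic tail functionals are exactly the maps $X\mapsto\omega(g_X)$, where $\omega$ is a dilation invariant weight.
\end{proposition}
\begin{proof}
Put $Df(a,t)\coloneqq f(a,t/2)$. If $S$ is logarithmic, Proposition~\ref{prop:compare} with $L=2^k$ verifies \eqref{eq:consistent} for $\cG$ and $\cG_0$, and Lemma~\ref{lem:extension} provides $\omega$. Conversely, $X\mapsto\omega(g_X)$ is monotone, and it vanishes at $X=1$ since $g_1\le1$. It is additive since $D(g_X+g_Y)\le g_{X\oplus Y}\le g_X+g_Y$ by \eqref{eq:cap}. It is logarithmic since $0\le g_X-g_{p\circ X}\le a^{-1}\log(1/p)$.
\end{proof}

\section{The Classification}
We can now describe all additive risk measures.

\begin{theorem}\label{thm:main}
Let $\cX$ be any tail class. A functional $R:\cX\to\R$ is an additive risk measure if and only if
\[
R(X)=\int K_a(X)\dint\nu(a)+\omega_+(g_{X^+})-\omega_-(g_{X^-})+\tau_+(h_{X^+})-\tau_-(h_{X^-})\quad\forall X\in\cX
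\]
for an admissible measure $\nu$, dilation invariant weights $\omega_\pm$ and shift invariant weights $\tau_\pm$. Each of the five terms, as a function of $X$, is determined by $R$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:split}, \ref{prop:linear}, \ref{prop:two} and \ref{prop:log}.
\end{proof}

The weights come from the Hahn-Banach theorem, and we do not claim that they are unique as functionals on $\cG$ and $\cH$.

\subsection{Light Tails}
For tails which are light in a regular way, the linear terms disappear and the cap can be removed.

\begin{definition}
A tail class is light if for every $X\in\cX_+$ there is a $Y\in\cX_+$ with $X\preceq Y$ such that $x\mapsto-\frac1x\log h_Y(x)$ is increasing on $(0,\infty)$ and tends to infinity.
\end{definition}

\begin{example}
For $\alpha>1$, the Orlicz space with Young function $\exp(x^\alpha)-1$ is light: take $h_Y(x)=\min\{1,2\exp(-(x/c)^\alpha)\}$ with $c$ large. The case $\alpha=2$ is the sub-Gaussian space.
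\end{example}

\begin{proposition}\label{prop:light}
Let $\cX$ be light, and let $\cJ$ be the ideal of functions on $[1,\infty)$ generated by the maps $a\mapsto K_a(X)$, $X\in\cX_+$. The tail functionals are exactly the maps $X\mapsto\ell(a\mapsto K_a(X))$, where $\ell$ is a positive linear functional on $\cJ$ which vanishes on bounded functions.
\end{proposition}
\begin{proof}See Appendix~\ref{app:light}.\end{proof}

For $a\ge1$ we have $0\le K_a(X^+)-K_a(X)\le|\E[X]|+\log2$, because $\E[e^{aX^+}]\le1+\E[e^{aX}]$ and $K_a(X)\ge\E[X]$. So $\ell$ does not distinguish $X^+$ from $X$. Together with $K_a(-X)=-K_{-a}(X)$, this shows that on every light class the stronger monotonicity axiom of \citet{goovaerts2004} follows from \ref{A1} and \ref{A2}.

\begin{corollary}\label{cor:gauss}
The additive risk measures on the sub-Gaussian space are exactly the functionals
\[
R(X)=\int_\R K_a(X)\dint\nu(a)+\beta_+\Big(a\mapsto\frac{\log\E[e^{aX}]}{a^2}\Big)-\beta_-\Big(a\mapsto\frac{\log\E[e^{-aX}]}{a^2}\Big),
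\]
where $\int_\R(1+|a|)\dint\nu(a)<\infty$, and $\beta_\pm$ are positive linear functionals on the bounded functions on $[1,\infty)$ which vanish on functions tending to zero.
\end{corollary}
\begin{proof}
A sub-Gaussian $X$ has $|K_a(X)|\le C(1+|a|)$, and a standard Gaussian has $K_a(X)=a/2$. This identifies the admissible measures and shows that $\cJ$ consists of the $f$ for which $f(a)/a$ is bounded. Put $\beta(f)\coloneqq\ell(a\mapsto af(a))$. If $f$ is bounded and tends to zero, then $|af(a)|\le\varepsilon a+C_\varepsilon$ for each $\varepsilon>0$. Hence $\ell$ vanishes on bounded functions if and only if $\beta$ vanishes on functions tending to zero. Now use Propositions~\ref{prop:split} and \ref{prop:light}.
\end{proof}

\begin{example}
Let $\nu$ be the unit mass at $0$, let $\beta_-=0$, and let $\beta_+$ be the limit along a free ultrafilter on the positive integers. The resulting $R$ equals the expectation on all bounded losses. On a Gaussian loss it equals the mean plus half the variance.
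\end{example}

\section{Tail Functionals and the Fundamental Function}
A tail class may have no nonzero weights at all. We now decide when this happens for the three spaces which \citet{frohlich2023} attach to a reference distribution.

Let $\phi:[0,1]\to[0,1]$ be a concave fundamental function with $\phi(1)=1$, $\phi(0+)=0$ and $\phi(u)/u\to\infty$ as $u\downarrow0$. The last two conditions exclude only $\cL^\infty$ and $\cL^1$, which are covered by Theorem~\ref{thm:mu} and by \citet{fritz2026}. The envelope function is $E\coloneqq1/\phi$. We read it on a logarithmic scale:
\[
w(r)\coloneqq E(e^{-r})=\frac1{\phi(e^{-r})},\quad r\ge0.
\]
Then $w$ is continuous, increasing and unbounded, and concavity gives $w(r+s)\le e^sw(r)$ for $s\ge0$. The reference distribution is that of $w(\xi)$.

The Lorentz space $\Lambda_\phi$ and the Marcinkiewicz space $M_\phi$ have the norms
\[
\|X\|_{\Lambda_\phi}\coloneqq\int_0^1|X|^*\dint\phi,\qquad\|X\|_{M_\phi}\coloneqq\sup_{0<u\le1}\frac{\phi(u)}u\int_0^u|X|^*(v)\dint v.
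\]
The Orlicz space $\cL^\Psi$ consists of the $X$ with $\E[\Psi(|X|/c)]<\infty$ for some $c>0$. We take a finite Young function $\Psi$ for which $\Psi^{-1}(1/u)$ is within constant factors of $E(u)$. Such a $\Psi$ exists, and $\Lambda_\phi\subseteq\cL^\Psi\subseteq M_\phi$ \citep{bennett1988,frohlich2023}. We use two facts about the envelope:
\begin{equation}\label{eq:envelope}
w_X\le\|X\|_{M_\phi}\,w\quad\text{for }0\le X\in M_\phi,\qquad Y_\phi\coloneqq w(\xi/2)\in\cL^\Psi.
\end{equation}
The first is immediate from the norm. The second holds because $\Psi(Y_\phi/c)\le e^{\xi/2}$ for large $c$. So although the reference distribution may lie outside the Orlicz space, it lies inside once its price is doubled.

The following conditions are unchanged when $\phi$ is replaced by an equivalent function.
\begin{enumerate}[label=\textbf{W\arabic*.},ref=W\arabic*]
\item\label{W1} There are $r_n\to\infty$ with $\displaystyle\lim_{s\to\infty}\ \limsup_{n\to\infty}\frac{w(sr_n)}{s\,w(r_n)}=0$.
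\item\label{W2} There are $r_n\to\infty$ with $\displaystyle\lim_{s\to\infty}\ \limsup_{n\to\infty}\frac{w(r_n-s)}{w(r_n)}=0$.
\end{enumerate}

\begin{theorem}\label{thm:criterion}
For every such fundamental function $\phi$:
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_\phi$ has no nonzero tail functional.
\item Each of $\cL^\Psi$ and $M_\phi$ has a nonzero logarithmic tail functional if and only if \ref{W1} holds.
\item $\cL^\Psi$ has no nonzero linear tail functional, and $M_\phi$ has one if and only if \ref{W2} holds.
\item A nonzero admissible measure on $[-\infty,\infty]\setminus\{0\}$ exists for $\Lambda_\phi$ if and only if $w(r)=O(r)$, and for each of $\cL^\Psi$ and $M_\phi$ if and only if $w(r)=o(r)$, as $r\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (b) here and the other parts in Appendix~\ref{app:criterion}. Let $\cX$ be $\cL^\Psi$ or $M_\phi$.

Assume \ref{W1}. Put $c_n\coloneqq w(r_n)$ and $a_n\coloneqq r_n/c_n$, fix a free ultrafilter $\mathcal U$ on the positive integers, and define
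\[
S(X)\coloneqq\lim_{L\to\infty}\ \lim_{n\to\mathcal U}\frac{g_X(a_n,Lc_n)}{c_n}\in[0,\infty].
\]
This is monotone, and it is additive by \eqref{eq:cap}. We have $S(1)=0$ since $c_n\to\infty$. Thinning by $p$ changes the fraction by at most $\log(1/p)/r_n$, so it does not change $S$.

To see that $S$ is finite, let $w_X\le Cw$. By \ref{W1} and the monotonicity of $w$, there is a $B\ge0$ with $\limsup_nCw(jr_n)/c_n<B+j$ for all integers $j\ge1$. Fix an integer $L$ and represent $X$ as $w_X(\xi)$. Split according to $\xi\in[(j-1)r_n,jr_n)$ with $j\le L$, or $\xi\ge Lr_n$. For large $n$,
\[
\E\big[e^{a_n(X\wedge Lc_n)}\big]\le\sum_{j=1}^Le^{(B+j)r_n}e^{-(j-1)r_n}+e^{Lr_n}e^{-Lr_n}\le(L+1)e^{(B+1)r_n}.
\]
Thus $S(X)\le B+1$. Finally, $P(3Y_\phi\ge3c_n)\ge e^{-2r_n}$ gives $g_{3Y_\phi}(a_n,3c_n)\ge c_n$, so $S(3Y_\phi)\ge1$.

Conversely, let $S$ be logarithmic and nonzero. After scaling $S$, there is an $X\in\cX_+$ with $S(X)=1$ and $w_X\le Cw$. For $j\ge1$ put $Z_j\coloneqq2jCY_\phi\in\cX_+$, and choose an integer $b_j\ge1$ so large that
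\[
S(Z_j)\sum_{l=0}^\infty\frac1{b_j+2^l}\le2^{-j}.
\]
We claim that for every $n$ there are arbitrarily large $r$ with
\begin{equation}\label{eq:window}
jw(2^lr)\le(b_j+2^l)w(r)\quad\text{for all }1\le j\le n,\ 0\le l\le n.
\end{equation}
Otherwise, for some $n$, every large $r$ has a violating pair $(j,l)$. For this pair put $m_{j,l}\coloneqq2(b_j+2^l)$. On the event $\xi\ge2^{l+1}r$ we have $Z_j\ge2jCw(2^lr)\ge m_{j,l}w_X(r)$, and this event has probability at least $e^{-m_{j,l}r}$. Proposition~\ref{prop:exchange}, with the finitely many pairs as indices, gives $S(X)\le\sum_{j,l}S(Z_j)/m_{j,l}\le1/2$. This is a contradiction.

Choose $r_n\ge n$ satisfying \eqref{eq:window} and put $W(s)\coloneqq\limsup_nw(sr_n)/w(r_n)$. Then $W(2^l)\le(b_j+2^l)/j$ for all $j$ and $l$, so $W(2^l)/2^l\to0$. Since $W$ is increasing, \ref{W1} follows.
\end{proof}

\begin{corollary}\label{cor:unique}
Every additive risk measure on $\Lambda_\phi$ is an entropic mixture. The same is true on $\cL^\Psi$ if and only if \ref{W1} fails, and on $M_\phi$ if and only if both \ref{W1} and \ref{W2} fail. The expectation is the only normalized additive risk measure if and only if, in addition, $\limsup_{r\to\infty}w(r)/r$ is infinite (for $\Lambda_\phi$) or positive (for $\cL^\Psi$ and $M_\phi$).
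\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:criterion} with Propositions~\ref{prop:split} and \ref{prop:two}. If $S$ is a nonzero tail functional, then $\E[X]+S(X^+)$ is normalized, and by uniqueness it is not an entropic mixture.
\end{proof}

\section{Application}
For familiar reference distributions the conditions are easy to check. The table gives $w$ up to equivalence for large $r$. In it, ``$\E$'' stands for multiples of the expectation, ``ent.'' for entropic mixtures beyond these, and ``log.'' and ``lin.'' for the presence of nonzero logarithmic and linear terms.

\begin{center}
\begin{tabular}{lllll}
\hline
Reference tail & $w(r)$ & Lorentz & Orlicz & Marcinkiewicz\\
\hline
Weibull, $\alpha>1$ (Gaussian: $\alpha=2$) & $r^{1/\alpha}$ & ent. & ent., log. & ent., log.\\
Poisson & $r/\log r$ & ent. & ent. & ent.\\
Exponential & $r$ & ent. & $\E$ & $\E$\\
Weibull, $\alpha<1$ & $r^{1/\alpha}$ & $\E$ & $\E$ & $\E$\\
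Lognormal & $e^{\sqrt{2r}}$ & $\E$ & $\E$ & $\E$\\
Pareto, $1<p<\infty$ & $e^{r/p}$ & $\E$ & $\E$ & $\E$, lin.\\
\hline
\end{tabular}
\end{center}

The Orlicz entries in the exponential and Pareto rows are the results of \citet{fritz2026} for $\lexp$ and $\cL^p$. One might guess from them that the expectation is unique on every Orlicz space containing $\lexp$. This is false.

\begin{example}
Let $w(0)=1$. Let $\log w$ have slope $0$ on the intervals $[r_n,nr_n]$, $n\ge2$, and slope $1/2$ elsewhere. Choose the $r_n\ge2$ inductively, so large that these intervals are disjoint and $w(r_n)\ge nr_n$. Then $r\le w(r)\le e^{r/2}$, and \ref{W1} holds because $w(sr_n)=w(r_n)$ for $1\le s\le n$. The function $u\mapsto1/w(\log(1/u))$ is quasiconcave, hence equivalent to a concave $\phi$. Inclusions between Orlicz spaces are governed by their fundamental functions \citep[Section 4]{frohlich2023}, so $\lexp\subseteq\cL^\Psi\subseteq\cL^2$. Yet $\cL^\Psi$ has a nonzero logarithmic tail functional $S$. By Proposition~\ref{prop:convex}, the additive risk measure $\E[X]+S(X^+)$ is even convex.
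\end{example}

\begin{example}
This cannot happen once an Orlicz space contains some $\cL^p$ with $p<\infty$. Then $ce^{r/p}\le w(r)\le e^r$ for some $c>0$, so $w(sr)/w(r)\to\infty$ for $s>p$ and \ref{W1} fails. The expectation is therefore the only normalized additive risk measure on every such space, for instance on $\mathrm{LlogL}$.
\end{example}

\section{Conclusion}
We have described all monotone risk measures which are additive over independent losses, on every rearrangement invariant space. For Lorentz, Orlicz and Marcinkiewicz spaces, the reference distribution determines which terms occur. Three spaces with the same fundamental function can give different answers, and the answer is not monotone in the heaviness of the tail.

Our domains are vector spaces which contain, with each loss, all losses of smaller magnitude. General convolution semigroups, such as those of \citet{fritz2026} in which the two tails are required to cancel, lie outside our setting. It would also be interesting to know whether the exchange inequality has a counterpart for vector-valued losses.

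\subsubsection*{Broader Impact Statement}
This work is theoretical. It shows that two additive risk measures can agree on every finite sample and still disagree on a Gaussian model, which is a reason to state tail assumptions explicitly.

\appendix
\section{Appendix}
\subsection{Entropic Mixtures and Tail Functionals}

\subsubsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}
\begin{proof}
The limit defining $\sigma$ exists, since its terms are nonnegative and decreasing for $N\ge0$. If $Y$ is bounded above, then so is $X$, and $\sigma(X)=0$. Assume otherwise. Fix an integer $m\ge1$ and put
\[
n\coloneqq m^2,\qquad n'\coloneqq\lfloor sn\rfloor+1,\qquad k_0\coloneqq\lceil n'/m\rceil.
\]
Let $N\ge n'c$ be large and put $p\coloneqq h_Y(N)>0$, $U\coloneqq X\chi_{\{X>N+c\}}$ and $V\coloneqq Y\chi_{\{Y>N\}}$. Let $\eta_1,\eta_2,\dots$ be distributed as $(Y\mid Y>N)$, let $I\sim\mathrm{Bin}(n',p)$ and let $J\sim\mathrm{Bin}(m,p)$, all independent.

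\emph{Removing the factor $s$.} The hypothesis gives $U\preceq(sp)\circ(\eta_1+c)$. Since $n'>sn$ and $p\to0$ as $N\to\infty$, we have $nsp/(1-sp)\le n'p/(1-p)$ for large $N$. Comparing ratios of successive probabilities then shows that $\mathrm{Bin}(n,sp)$ is below $\mathrm{Bin}(n',p)$ in the likelihood ratio order, and hence stochastically \citep[cf.][]{klenke2010}. Therefore
\begin{equation}\label{eq:factor}
U^{\oplus n}\preceq\sum_{i\le I}(\eta_i+c).
\end{equation}

\emph{Removing the shift $c$.} Put $G\coloneqq I+J-\chi_{\{J=0,\,I>k_0\}}$. We claim that $I\preceq G$. For $k\le k_0$, the event $I\ge k$ implies $G\ge k$. For $k>k_0$,
\[
P(G\ge k)-P(I\ge k)\ge P(I=k-1)P(J=1)-P(I=k)P(J=0)\ge0,
\]
because $P(I=k)\le\frac{n'}k\frac p{1-p}P(I=k-1)$, $P(J=1)=m\frac p{1-p}P(J=0)$ and $n'/k\le m$. This proves the claim, and since $I\le n'$ also $I\preceq G\wedge n'$.

The variable $T\coloneqq\sum_{i\le I}\eta_i+2\sum_{I<i\le I+J}\eta_i$ is distributed as $V^{\oplus n'}\oplus(2V)^{\oplus m}$. If $J\ge1$ or $I>k_0$, then $T\ge\sum_{i\le G}\eta_i+N$. Otherwise $G=I\le k_0$ and $T=\sum_{i\le G}\eta_i$. As $N\ge n'c$, in both cases
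\[
\sum_{i\le G\wedge n'}(\eta_i+c)\le T+ck_0.
\]
The counts are independent of the $\eta_i$, so \eqref{eq:factor} yields $U^{\oplus n}\preceq T+ck_0$. Applying $R$ and letting $N\to\infty$, we obtain
\[
n\sigma(X)\le n'\sigma(Y)+m\sigma(2Y)+ck_0R(1).
\]
Divide by $n$ and let $m\to\infty$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:split}}\label{app:split}
\begin{proof}
\emph{Sufficiency.} By symmetry it is enough to show that $X\mapsto S(X^+)$ is additive on $\cX$ for a tail functional $S$. Clearly $(X\oplus Y)^+\preceq X^+\oplus Y^+$. In the other direction, $X^+\preceq(X\mid X\ge-M)+M$ for large $M$, and likewise for $Y$. Hence
\[
h_{X^+\oplus Y^+}(x+2M)\le\frac{h_{X\oplus Y}(x)}{P(X\ge-M)P(Y\ge-M)}.
\]
Apply Proposition~\ref{prop:tail} and let $M\to\infty$.

\emph{Necessity.} Let $\nu$ represent $R$ on $\cL^\infty$, by Theorem~\ref{thm:mu}. For $X\in\cX_+$ we have $K_a(X\wedge N)\uparrow K_a(X)$, so $0\le\int K_a(X)\dint\nu\le R(X)$. Likewise $R(-X)\le\int K_a(-X)\dint\nu\le0$. Thus $\nu$ is admissible.

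For any $X\in\cX$ and large $N$, let $B_N\coloneqq(X\mid X\le N)$. Then
\begin{equation}\label{eq:lower}
B_N\oplus(X-N)^+\preceq X.
\end{equation}
Indeed, take $B_N$ independent of $X$. Given $X\le N$, the two sides have the same distribution, and on $\{X>N\}$ we have $B_N+X-N\le X$. For $X\ge0$ the same reasoning gives $X\preceq B_N\oplus X\chi_{\{X>N\}}$. By Proposition~\ref{prop:tail}, $R((X-N)^+)\ge\sigma((X-N)^+)=\sigma(X)$. So for $X\in\cX_+$,
\[
R_\nu(B_N)+\sigma(X)\le R(X)\le R_\nu(B_N)+R(X\chi_{\{X>N\}}).
\]
Since $K_a(B_N)\uparrow K_a(X)$, we obtain $R(X)=R_\nu(X)+\sigma(X)$. In particular, the restriction $S_+$ of $\sigma$ to $\cX_+$ is additive, and so it is a tail functional. By Proposition~\ref{prop:tail}, $\sigma$ is invariant under adding constants. Hence $R(X)=R_\nu(X)+S_+(X^+)$ whenever $X$ is bounded below. The same argument for $\tilde R(X)\coloneqq-R(-X)$ gives a tail functional $S_-$ with $R(-V)=R_\nu(-V)-S_-(V)\le-S_-(V)$ for $V\in\cX_+$.

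Now let $X$ be arbitrary. For large $M$ put $X_M\coloneqq(X\mid X\ge-M)\in\cX$ and $V_M\coloneqq(X^--M)^+$. Applying \eqref{eq:lower} to $-X$ gives $X\preceq X_M\oplus(-V_M)$. By Proposition~\ref{prop:tail},
\[
R(X)\le R_\nu(X_M)+\frac{S_+(X^+)}{P(X\ge-M)}-S_-(X^-).
\]
As $M\to\infty$ we have $K_a(X_M)\downarrow K_a(X)$ for $\nu$-almost all $a$, so $R_\nu(X_M)\to R_\nu(X)$. Thus $R(X)\le R_\nu(X)+S_+(X^+)-S_-(X^-)$. The same inequality for $\tilde R$ at $-X$ is the reverse bound.

\emph{Uniqueness.} The restriction of $R$ to $\cL^\infty$ determines $\nu$. Its restrictions to $\pm\cX_+$ then determine $S_\pm$.
\end{proof}

\subsection{Linear and Logarithmic Tail Functionals}

\subsubsection{Proof of Lemma~\ref{lem:extension}}\label{app:extension}
\begin{proof}
Let $\mathcal N\coloneqq\{f_0+f-Df:f_0\in\cJ_0,\ f\in\cJ\}$. Write $A\coloneqq\sum_ie_{X_i}$ and $B\coloneqq\sum_je_{Z_j}$, and suppose that $A\le B+f_0+f-Df$, where $|f|\le\sum_le_{Y_l}$. Apply the operator $\sum_{i=0}^{k-1}D^i$. Since $D^ie_X$ decreases in $i$, we get
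\[
kD^kA\le kB+2\sum_le_{Y_l}+f_0'\quad\text{for some }f_0'\in\cJ_0.
\]
By \eqref{eq:consistent}, $k\sum_iS(X_i)\le k\sum_jS(Z_j)+2\sum_lS(Y_l)$. Letting $k\to\infty$ gives $\sum_iS(X_i)\le\sum_jS(Z_j)$.

Next, suppose that $\sum_ic_ie_{X_i}+f\ge0$ with real $c_i$ and $f\in\mathcal N$. This remains true for rational $c_i'\ge c_i$. After clearing denominators, the previous step gives $\sum_ic_i'S(X_i)\ge0$, and hence $\sum_ic_iS(X_i)\ge0$. So $\sum_ic_ie_{X_i}+f\mapsto\sum_ic_iS(X_i)$ is a well-defined positive linear functional on a subspace of $\cJ$, and it vanishes on $\mathcal N$. Every element of $\cJ$ is bounded above by an element of this subspace. Kantorovich's form of the Hahn-Banach theorem states that a positive linear functional on such a subspace has a positive linear extension to the whole space \citep{aliprantis2006}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}
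\begin{proof}
We use the standard estimates for a sum with one large summand, as in the proof of Theorem 3 of \citet{fritz2026}. Let $X,Y\in\cX_+$, let $M$ be a positive integer and put $\varepsilon_M\coloneqq\max(h_X(M),h_Y(M))$. On $[0,\infty)$,
\begin{align}
h_{X\oplus Y}&\ge h_X+h_Y-h_Xh_Y,\label{eq:jump1}\\
h_{X\oplus Y}(\cdot+M)&\le h_X+h_Y+\varepsilon_M(h_{2X}+h_{2Y}).\label{eq:jump2}
\end{align}
For \eqref{eq:jump2}, suppose that the sum exceeds $x+M$. Then either one summand exceeds $x$, or both exceed $M$ and one exceeds $x/2$.

\ref{L3}$\Rightarrow$\ref{L1}: Only additivity needs an argument. For every $\varepsilon>0$ we have $h_Xh_Y\le\varepsilon h_X$ eventually, so $\tau(h_Xh_Y)=0$. Apply $\tau$ to \eqref{eq:jump1} and \eqref{eq:jump2}, and let $M\to\infty$.

\ref{L1}$\Rightarrow$\ref{L2} is immediate.

\ref{L2}$\Rightarrow$\ref{L3}: By \eqref{eq:jump1}, for every $s>1$ we have $h_X+h_Y\le sh_{X\oplus Y}$ eventually. Proposition~\ref{prop:tail} therefore shows, for $U,X,Y\in\cX_+$ and $c\ge0$, that
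\begin{equation}\label{eq:subadd}
h_U(\cdot+c)\le h_X+h_Y\text{ eventually}\implies S(U)\le S(X)+S(Y).
\end{equation}
Given $X$ and $Y$, let $Z\in\cX_+$ have survival function $\min(1,h_X+h_Y)$. Then $S(Z)\le S(X)+S(Y)$ by \eqref{eq:subadd}. By \eqref{eq:jump2} and \eqref{eq:subadd},
\[
S(X)+S(Y)=S(X\oplus Y)\le S(Z)+S(\varepsilon_M\circ2Z),
\]
and the last term tends to zero as $M\to\infty$. Thus $S(Z)=S(X)+S(Y)$. By induction, $\sum_iS(X_i)$ is the value of $S$ at a variable with survival function $\min(1,\sum_ih_{X_i})$. Proposition~\ref{prop:tail} now verifies \eqref{eq:consistent} for $e_X=h_X$, $Df=f(\cdot+1)$ and $\cJ_0=\{0\}$. Lemma~\ref{lem:extension} provides $\tau$.
\end{proof}

\subsection{The Classification}
\subsubsection{Proof of Proposition~\ref{prop:light}}\label{app:light}
\begin{proof}
On a light class $K_a$ is finite for all real $a$, and every map of the stated form is a tail functional. Conversely, let $S$ be a tail functional. Any $Y$ as in the definition of a light class satisfies $h_Y(x)\le h_Y(x/2)^2=o(h_{2Y}(x))$. So every shift invariant weight vanishes on $h_Y$, and hence on all of $\cH$. By Propositions~\ref{prop:linear} and \ref{prop:two}, $S$ is logarithmic.

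We apply Lemma~\ref{lem:extension} with $D$ the identity and $\cJ_0$ the bounded functions. Since $K_a$ is additive, it suffices to show that $S(X)\le S(Z)$ whenever $K_a(X)\le K_a(Z)+C$ for all $a\ge1$. After enlarging $C$ to at least $K_1(X)$, this inequality holds for all $a>0$. Let $Y\succeq Z$ be as in the definition of a light class. Fix an integer $L\ge1$, let $a,t>0$, and put $\theta\coloneqq Lt$.

If $h_Y(\theta)\ge e^{-2a\theta}$, then $g_{4Y}(a,4\theta)\ge2\theta\ge Lg_X(a,t)$. Otherwise $h_Z(x)\le h_Y(x)\le e^{-2ax}$ for all $x\ge\theta$. In this case
\[
\E[e^{aZ}]-\E[e^{a(Z\wedge\theta)}]=\int_\theta^\infty ae^{ax}h_Z(x)\dint x\le1,
\]
so $g_X(a,t)\le K_a(Z)+C\le g_Z(a,\theta)+C+(\log2)/a$. In both cases
\[
Lg_X(a,t)\le Lg_Z(a,4Lt)+g_{4Y}(a,4Lt)+L(C+1)(1+1/a).
\]
Proposition~\ref{prop:compare} gives $LS(X)\le LS(Z)+S(4Y)$. Divide by $L$ and let $L\to\infty$.
\end{proof}

\subsection{Tail Functionals and the Fundamental Function}
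\subsubsection{Proof of Theorem~\ref{thm:criterion}, Parts (a), (c) and (d)}\label{app:criterion}
\begin{proof}
(a) We adapt an argument which \citet{fritz2026} use for $\cL^p$. Since $\phi(0+)=0$, dominated convergence gives $\|(V-N)^+\|_{\Lambda_\phi}\to0$ as $N\to\infty$, for every nonnegative $V\in\Lambda_\phi$. Given $0\le X\in\Lambda_\phi$, choose $N_n$ such that $V_n\coloneqq(X^{\oplus n}-N_n)^+$ has norm at most $2^{-n}$. Then $V\coloneqq\sum_nV_n\in\Lambda_\phi$. Every tail functional satisfies $S(V)\ge S(V_n)=nS(X)$ for all $n$, so $S(X)=0$.

(c) \emph{The Orlicz space.} Let $X\ge0$ and $\E[\Psi(X/c)]<\infty$. Choose $N_n$ with $\E[(1+\Psi(X/c))\chi_{\{X>N_n\}}]\le4^{-n}$. Let $V$ have the distribution $\sum_{n\ge1}2^nP(X\in\cdot\,,X>N_n)$, with the remaining mass placed at $0$. Then $V\in\cL^\Psi$, and for each $n$ we have $h_V\ge2^nh_X$ eventually. So $\tau(h_X)=0$ for every shift invariant weight $\tau$.

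\emph{Sufficiency of \ref{W2}.} Put $u_n\coloneqq e^{-r_n}$ and $c_n\coloneqq w(r_n)=E(u_n)$. By our assumptions on $\phi$, we have $c_n\to\infty$ and $c_nu_n\to0$. Passing to a subsequence, which preserves \ref{W2}, we may assume $c_{n+1}\ge2c_n$ and $c_{n+1}u_{n+1}\le c_nu_n/2$. Let $X_0\coloneqq\sum_nc_n\chi_{(0,u_n)}$. Since $E$ is decreasing and $u\mapsto uE(u)$ is increasing, summing two geometric series gives
\[
\int_0^uX_0^*(v)\dint v=u\sum_{u_n\ge u}c_n+\sum_{u_n<u}c_nu_n\le4uE(u).
\]
Thus $X_0\in M_\phi$. For $f\in\cH$ and a free ultrafilter $\mathcal U$, define
\[
\tau(f)\coloneqq\lim_{n\to\mathcal U}\frac1{c_nu_n}\sum_{x\in\mathbb Z\cap[c_n/2,c_n)}f(x).
\]
For $0\le X\in M_\phi$, \eqref{eq:envelope} and \ref{W2} provide an $s$ with $w_X(r_n-s)\le c_n/2$ for large $n$. Then $h_X(c_n/2)\le e^su_n$ by \eqref{eq:quantile}. So every $f\in\cH$ is $O(u_n)$ uniformly on $[c_n/2,\infty)$. Hence $\tau$ is finite, and a unit shift of $f$ changes the $n$-th term by $O(1/c_n)$. Therefore $\tau$ is a shift invariant weight, and $\tau(h_{X_0})\ge1/2$.

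\emph{Necessity of \ref{W2}.} Suppose that $\tau\ne0$ is a shift invariant weight for $M_\phi$ and that \ref{W2} fails. We first show that the reference variable $V\coloneqq w(\xi)$ lies in $M_\phi$. There are an integer $q$ and an $r_0\ge q$ such that every $r\ge r_0$ has an $s\in\{1,\dots,q\}$ with $w(r)\le e^{s/2}w(r-s)$. For otherwise we could choose $r_q\ge q$ with $w(r_q-s)<e^{-s/2}w(r_q)$ for all $s\in\{1,\dots,q\}$, which gives \ref{W2}.

Let $r'\ge r\ge0$. Starting from $r'$, take such steps downward as long as the current point is at least $r+r_0+q$. We stop at a point $r''\in[r,r+r_0+q)$, and so
\[
w(r')\le e^{(r'-r'')/2}w(r'')\le Ae^{(r'-r)/2}w(r),\qquad A\coloneqq e^{r_0+q}.
\]
Integrating against $e^{-r'}\dint r'$ gives $\int_0^uE(v)\dint v\le2AuE(u)$. Thus $V\in M_\phi$.

By \eqref{eq:envelope}, every nonnegative element of $M_\phi$ is stochastically below a multiple of $V$. So $\tau(h_{CV})>0$ for some $C>0$. Put $b_j\coloneqq2^{j+1}\tau(h_{jCV})/\tau(h_{CV})$ for $j\ge1$. For no $n$ can $h_{CV}\le\sum_{j\le n}h_{jCV}/b_j$ hold eventually, since applying $\tau$ would give $\tau(h_{CV})\le\tau(h_{CV})/2$. Hence there are $x_n\ge n$ with
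\[
h_V(x_n/j)\le b_jh_V(x_n)\quad\text{for all }j\le n.
\]
For $x\ge1$ we have $h_V(x)=e^{-\rho(x)}$ with $\rho(x)\coloneqq\max\{r:w(r)\le x\}$, and $w(\rho(x))=x$ by continuity. Put $r_n\coloneqq\rho(x_n)$, so that $r_n\to\infty$. The last display says that $r_n-\log b_j\le\rho(x_n/j)$. For fixed $j$ and large $n$ it follows that $w(r_n-\log b_j)\le w(r_n)/j$. So \ref{W2} holds, which is a contradiction.

(d) If an admissible measure gives positive mass to $\{|a|\ge a_0\}$ for some $a_0>0$, then $K_{a_0}(X)<\infty$ for all $X\in\cX_+$. By scaling, every element of $\cX$ then has all exponential moments. Conversely, in that case the unit mass at $1$ is admissible. By \eqref{eq:quantile}, a variable $X\ge0$ has all exponential moments if and only if $w_X(r)=o(r)$. For $\cL^\Psi$ and $M_\phi$ the claim now follows from \eqref{eq:envelope}.

For $0\le X\in\Lambda_\phi$ we have $X^*(u)\phi(u)\le\int_0^uX^*\dint\phi\to0$ as $u\downarrow0$. Thus $w_X=o(w)$, and $w(r)=O(r)$ is sufficient. If it fails, choose $r_n\to\infty$ with $w(r_n)\ge2^nr_n$. Then $X\coloneqq\sum_{n\ge1}r_n\chi_{(0,e^{-r_n})}$ has $\|X\|_{\Lambda_\phi}\le1$, whereas $\E[e^{2X}]\ge e^{r_n}$ for all $n$.
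\end{proof}

\subsection{Plain Language Summary}\label{app:plain}
A risk measure turns an uncertain loss into one number. It is natural to ask that larger losses receive larger numbers, and that the numbers for unrelated losses add up. If losses have a fixed maximum size, all rules with these two properties were already known. We find all such rules when losses can be arbitrarily large. The additional rules look only at how quickly the chance of a huge loss fades, so no finite data set reveals them. Whether they exist depends on which losses are considered possible. For three standard ways of specifying this by a benchmark distribution, we give an exact test in terms of the benchmark.

\end{document}
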